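# Query Complexity of Fair PCA and an Optimal Search for Eigenvalue Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair PCA (FPCA) seeks one projection that gives two subgroups the same, smallest possible reconstruction loss. Shen et al. (2025) reduced it to maximizing a concave eigenvalue function of one variable, and solved that problem with $O(L^2)$ evaluations, where $L=\log_2(1/\mathrm{tol})$. In this paper, we determine how far this count can be reduced. For data with $n$ features and any target dimension, the best deterministic method that uses values and slopes of the function needs
$$\Theta\big(\min\{\,n\log(1+L/n),\ n^2\,\}\big)$$
evaluations in the worst case. Thus bisection is optimal up to $n$ bits of accuracy. The cost then grows like $n\log\log(1/\mathrm{tol})$, and it saturates at $n^2$. The lower bound comes from pencils that make a superlinearly convergent method start over on the order of $n$ times. The bound $n\log(1+L/n)$ is attained by a short algorithm that needs no eigenvalue gap.

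## 1 Introduction

**Fair PCA.** A projection computed by principal component analysis (PCA) can represent one subgroup of a dataset much worse than another. Samadi et al. (2018) proposed to minimize the larger of the two reconstruction losses, and Tantipongpipat et al. (2019) proved that the semidefinite relaxation of this problem is exact. Using the convexity of a joint numerical range, Shen et al. (2025) replaced the semidefinite program by a search for the maximizer of a concave function $\phi$ on $[0,1]$. Each evaluation of $\phi$ is a standard PCA of reweighted data. The number of evaluations therefore measures the computational cost of fairness.

**Univariate eigenvalue optimization.** Known bounds on this number fall into two categories: (a) worst-case bounds that use only concavity, and (b) local convergence rates.

In the first category, Shen et al. (2025) obtain $O(L^2)$ evaluations from the method of Brent (1973). Bisection and Fibonacci search (Kiefer, 1953) take $O(L)$, which is also the dependence given by Matakos et al. (2025) for one fair component. In the other direction, the resisting oracle of Nemirovski and Yudin (1983) can be realized by diagonal matrices. It uses a new diagonal entry for each query and gives $\Omega(\min\{L,n\})$.

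In the second category, Lemaréchal and Mifflin (1982) obtain superlinear convergence for piecewise smooth convex functions, and Kangal et al. (2018) analyze a superlinearly convergent subspace method for eigenvalue optimization. The point at which such a rate sets in depends on the instance. Uniform bounds of order $\log L$ are known for polynomial roots (Renegar, 1987) and the trust region problem (Ye, 1992), where the input is given explicitly. For a search on $\phi$, we know of no earlier worst-case upper bound below $L$ and no lower bound above $\min\{L,n\}$.

**Contributions.** We close this gap, up to absolute constants, for every target dimension. There are three parts.

- We prove the lower bound $\Omega(\min\{n\log(1+L/n),n^2\})$. Its core is a family of pencils of order $4m$ that withstands $\Omega(m^2)$ queries at $2^{O(m)}$ bits of accuracy.
- We show that, away from at most $2n$ scales, $\phi$ looks like a corner or a parabola around its maximizer. This gives an algorithm with $O(n\log(1+L/n))$ evaluations.
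- We show, nonconstructively, that $O(n^2)$ evaluations suffice at every tolerance.

**Organization.** Section 2 defines the query model and states the main theorem. Section 3 proves the lower bound, Section 4 proves the two upper bounds, and Section 5 concludes.

**Notations.** We write $\lambda_i(\cdot)$ for the $i$-th smallest eigenvalue and $\mathbb O^{n\times r}$ for the matrices with $r$ orthonormal columns. A *pencil* is a function $X+tY$ with $X,Y$ real symmetric, and $Y$ is its *slope matrix*. The norm of a polynomial is the largest modulus of its coefficients. Auxiliary symbols are local to each section.

## 2 Fair PCA and its query complexity

**The eigenvalue function.** For a data matrix $D\in\mathbb R^{p\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and for $1\le r<n$, put
$$H_D=\frac1p\Big(\frac1r\sum_{i=1}^r\sigma_i^2\cdot I-D^TD\Big).$$
The reconstruction loss of $U\in\mathbb O^{n\times r}$ on $D$ is $\operatorname{Tr}(U^TH_DU)$. FPCA minimizes the larger of the losses on two subgroups $A$ and $B$. Let
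$$H(t)=tH_A+(1-t)H_B,\qquad \phi(t)=\sum_{i=1}^r\lambda_i(H(t)).$$
The function $\phi$ is concave on $\mathbb R$, and $\phi(0)=\phi(1)=0$. Shen et al. (2025, Theorems 3.1 and 4.1) show that an optimal $U_*$ has equal losses and minimizes $\operatorname{Tr}(U^TH(t_*)U)$, where $t_*$ is any maximizer of $\phi$.

**Definition 2.1.** A *query* at $t\in[0,1]$ returns $\phi(t)$ and a supergradient $d(t)$, both exactly. A *method* chooses queries deterministically from earlier answers, with no limit on its computation. Let $N(n,r,\mathrm{tol})$ be the least worst-case number of queries with which a method finds a point within $\mathrm{tol}$ of a maximizer of $\phi$.

If $U$ minimizes $\operatorname{Tr}(U^TH(t)U)$ and has losses $y_1,y_2$, then $\phi(t)=ty_1+(1-t)y_2$, and $y_1-y_2$ is a supergradient. So a query runs one reweighted PCA and reports the two losses. The model includes the search in the algorithm EigOpt of Shen et al., as well as bisection, secant, cutting-plane and interpolation methods of any order.

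**Theorem 2.1.** *There is an absolute constant $n_0$ such that, for $n,L\ge n_0$ and $1\le r<n$,*
$$N(n,r,\mathrm{tol})=\Theta\big(\min\{n\log(1+L/n),\ n^2\}\big),$$
*with absolute implied constants. The lower bound holds even for data with $\lambda_r(H(t_*))<\lambda_{r+1}(H(t_*))$.*

In particular, we have the following three regimes.

| Accuracy in bits | $L\le n$ | $n^2\le L\le2^n$ | $L\ge2^n$ |
|---|---|---|---|
| Queries | $\Theta(L)$ | $\Theta(n\log L)$ | $\Theta(n^2)$ |

**From pencils to data.** The next lemma allows us to construct pencils instead of datasets.

**Lemma 2.1.** *Let $M(t)$ be a pencil of order at most $n/2$ with $\lambda_1(M(0))=\lambda_1(M(1))=0$. For each $1\le r<n$ there are centered data with $\phi(t)=\lambda_1(M(t))$ on $[0,1]$. They satisfy $\lambda_r(H(t))<\lambda_{r+1}(H(t))$ wherever $\lambda_1(M(t))$ is simple.*

*Proof.* Let $r\le n/2$ and $C>\max_{[0,1]}\|M(t)\|$. Append $r-1$ diagonal entries $-C$, fill up to order $n$ with entries $C$, and add $\frac{r-1}{r}CI$. This defines $H(t)$. For $r>n/2$, construct $\tilde H$ for $n-r$ and put $H=\frac1r\operatorname{Tr}(\tilde H)I-\tilde H$.

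Finally, choose subgroups whose rows come in pairs $\pm x$, with covariance matrices $cI-H(1)$ and $cI-H(0)$ for large $c$. Since $\phi(0)=\phi(1)=0$, we get $H_A=H(1)$ and $H_B=H(0)$. ∎

## 3 Lower bound via graded pencils

In this section, we hide the zero of an increasing largest eigenvalue. An analytic function with $m$ free Taylor coefficients can hide its zero from $\Omega(m)$ queries, at a cost of $2^{O(m)}$ bits. We build one pencil of order $3m$ that presents such a function on $m$ different scales. The difficulty is that all scales belong to one algebraic curve. Each new scale disturbs all earlier answers, and a method may return to an old scale at any time.

### 3.1 An interpolation lemma

Let $m$ exceed a large absolute constant. For $0\le a\le2m$, define
$$R_a(\mu)=\prod_{b=1}^{3m-a}(\mu-a-2b).$$
The roots of $R_a$ strictly interlace those of $R_{a-1}$, and the largest is $\mu_a=6m-a$.

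On the disc $\mathcal D_a=\{|\mu-\mu_a|\le1/2\}$ we have $|R_a(\mu)|\ge|\mu-\mu_a|$. By Rouché's theorem, a holomorphic perturbation of $R_a$ of size at most $1/10$ has exactly one zero in $\mathcal D_a$. This zero lies within $1/10$ of $\mu_a$. By the argument principle, it is an $O(1)$-Lipschitz function of the perturbation.

Fix $\omega=2^{-m^{O(1)}}$ so that $3\omega|R_a(\mu)|\le1/20$ for all $a$ and $|\mu|\le7m$. For $|\xi|\le3\omega$, let $\nu_j(\xi)$ be the zero of $R_j+\xi R_{j-1}$ in $\mathcal D_j$. It is holomorphic in $\xi$.

The *divided differences* of a holomorphic function $u$ at nodes $\xi_1,\dots,\xi_q$, which may repeat, are
$$\frac1{2\pi\mathrm i}\oint\frac{u(\xi)\,d\xi}{(\xi-\xi_1)\cdots(\xi-\xi_l)},\qquad 1\le l\le q.\tag{3.1}$$
The integral runs over the boundary of a disc or annulus containing the nodes. These numbers all vanish exactly when $u$ vanishes at the nodes with multiplicity.

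**Lemma 3.1.** *There is $K_0=2^{m^{O(1)}}$ with the following property. Let $m<j\le2m$ and $1\le A\le m$. Let $\nu$ be holomorphic with $|\nu-\nu_j|\le1/K_0$ on $|\xi|\le\omega$, and take $q\le Am$ nodes of modulus at most $1/K_0$. Then the linear map that sends polynomials $Q_0,\dots,Q_{A-1}$ of degree at most $3m-j$ to the divided differences of $\sum_a\xi^aQ_a(\nu(\xi))$ has a right inverse of norm at most $K_0$.*

*Proof.* Put $d=\deg R_{j-1}=3m-j+1>m$. First let $\nu=\nu_j$ and take $Ad$ nodes, all equal to zero. The map is then a square matrix of Taylor coefficients.

Substitute the local coordinate change $\xi=-R_j(\nu)/R_{j-1}(\nu)$. A kernel vector gives the polynomial
$$\sum_aQ_a\,(-R_j)^aR_{j-1}^{A-1-a},$$
which has degree less than $Ad$ and a zero of order $Ad$ at $\mu_j$. It therefore vanishes. Since $R_j$ and $R_{j-1}$ are coprime, reduction modulo $R_{j-1}$ gives $Q_{A-1}=0$. Dividing by $R_{j-1}$ and repeating shows that the matrix is nonsingular.

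Its entries are rational numbers with $m^{O(1)}$ bits. Indeed, their denominators divide $R_j'(\mu_j)^{2Ad}$, and Cauchy's estimate bounds their size. By Cramer's rule, the inverse has norm at most $2^{m^{O(1)}}$. So the first $q$ rows have a right inverse with this bound.

By (3.1), moving the nodes and $\nu$ by at most $1/K_0$ changes these rows by at most $2^{m^{O(1)}}/K_0$. Taking $K_0$ large enough proves the lemma. ∎

**Parameters.** For large absolute constants $C_1$ and $C_2$, set
$$\eta=2^{-m^{C_1}},\quad \tau=\eta^{4^m},\quad \rho=\tau^{m^{C_2}},\quad g_j=\rho^{100^j},\quad \gamma_a=g_1\cdots g_a,\quad\gamma_0=1.$$
Below, $K$ denotes any bound $2^{m^{O(1)}}$ whose implied constant is independent of $C_1$ and $C_2$. Likewise, $K'$ denotes any bound $\tau^{-m^{O(1)}}$ whose implied constant is independent of $C_2$. We choose $C_1$, and then $C_2$, so that each of the finitely many expressions $K\eta$ and $K'\sqrt\rho$ below is small. Note that $\log(1/g_{2m})=2^{O(m)}$.

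### 3.2 Graded pencils

Let $m\le i\le2m$. A tuple $(P_0,\dots,P_i)$ of real polynomials is *admissible* if $P_0=R_0$, $\deg P_a=3m-a$ and $\|P_a-R_a\|\le\eta$. It defines
$$\Phi(\sigma,\mu)=\sum_{a=0}^i\gamma_a\sigma^{-a}P_a(\mu),\qquad p(\sigma,\lambda)=\sigma^{3m}\Phi(\sigma,\lambda/\sigma).$$
Gluing polynomials through rapidly decreasing coefficients is the patchworking idea of Viro (1984).

To pass to matrices, we use the theorem of Helton and Vinnikov (2007), in the form given by Lewis et al. (2005). Suppose a real polynomial $p(\sigma,\lambda)$ of total degree $k$ contains $\lambda^k$ with coefficient $1$, and has only real roots $\lambda$ for each real $\sigma$. Then $p=\det(\lambda I-X-\sigma Y)$ for a pencil of order $k$.

**Lemma 3.2.** *For an admissible tuple, $p$ is the characteristic polynomial of a pencil of order $3m$ with $2I\preceq Y\preceq6mI$. Its largest eigenvalue $F(\sigma)$ satisfies $F(0)=0$.*

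*For $m<j\le i$ and complex $\xi$ with $\tau/4\le|\xi|\le2\omega$, the polynomial $\Phi(g_j\xi,\cdot)$ has exactly one zero in $\mathcal D_j$. This zero is holomorphic in $\xi$ and equals $F(g_j\xi)/(g_j\xi)$ for $\xi>0$. It lies within $K'\rho$ of the zero $\tilde\nu_j(\xi)$ of $P_j+\xi P_{j-1}$ in $\mathcal D_j$.*

*Proof.* Fix a real $\sigma\ne0$, and put $y_a=g_a/\sigma$ for $a\le i$ and $y_{i+1}=0$. Then $\Phi=\sum_ay_1\cdots y_aP_a$ and $|y_{a+1}|\le\rho|y_a|$. Let $k\ge1$ be least with $|y_{k+1}|\le\sqrt\rho$. Then $|y_b|>\rho^{-1/2}$ for $b<k$. On $[0,7m]$,
$$\frac{\Phi}{y_1\cdots y_{k-1}}=R_{k-1}+y_kR_k+O(K\eta)(1+|y_k|).$$
At the half-integers from $k+\frac12$ to $6m-k+\frac32$, both $R_{k-1}$ and $R_k$ have modulus at least $1/2$. At every second one of these points, the two main terms have the same sign, and this common sign alternates. This gives $3m-k$ real roots in $[0,7m]$.

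For $b<k$, take $\mu=-xy_b$ with $x\in\{1/2,2\}$. The terms $a=b-1$ and $a=b$ dominate, and
$$\Phi=y_1\cdots y_{b-1}\,\mu^{3m-b+1}\big(1-1/x+O(K\eta)\big).$$
These sign changes give $k-1$ more roots, in disjoint intervals outside $[0,7m]$. So $3m-1$ roots are real, and hence all are. The case $\sigma=0$ follows by continuity, and the Helton–Vinnikov theorem applies.

The terms of top degree show that $Y$ has characteristic polynomial $R_0$. Also, $p(0,\lambda)$ is $\lambda^{3m-i}$ times a polynomial with positive coefficients, so $F(0)=0$.

Now let $\sigma=g_j\xi$ with $\xi$ in the annulus. For $|\mu|\le7m$,
$$\Phi(g_j\xi,\mu)=W_j\xi^{-j}\big(P_j(\mu)+\xi P_{j-1}(\mu)+O(K'\rho)\big),\qquad W_j:=\gamma_jg_j^{-j}.\tag{3.2}$$
The bracket is within $1/10$ of $R_j$. This gives the zero in $\mathcal D_j$ and its estimate, and it excludes zeros in $[\mu_j+\frac12,7m]$. For $\xi>0$ and $\mu\ge7m$, all terms of $\Phi$ are positive. So the zero in $\mathcal D_j$ is the largest one. ∎

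### 3.3 The adversary

The following theorem is the core of the lower bound. Here a query returns a value and a subgradient.

**Theorem 3.1.** *For every large $m$, there are $\delta\in(0,\frac12)$ with $\log(1/\delta)=2^{O(m)}$, a number $v>0$, and a rule for answering up to $m\lfloor m/4\rfloor$ adaptive queries $t\le1$, with the following property. After the last query there is a pencil of order at most $4m$, with $2I\preceq Y\preceq6mI$, whose largest eigenvalue $F$ satisfies:*

1. *all answers are valid for $\max\{F,0\}$, and $F(1)=v$;*
2. *the zero of $F$ lies in $[-\frac12,\frac12]$, at distance at least $\delta$ from every query.*

*Proof.* We answer queries $t\le\eta g_{m+1}$ and rescale at the end. There are rounds $i=m+1,\dots,2m$, each with at most $\lfloor m/4\rfloor$ queries. After round $i$ we hold an admissible tuple with
$$\|P_a-R_a\|\le\eta/2+(i-m)\rho,$$
and centers $c_m,\dots,c_i$ with $|c_j-c_{j-1}|\le\eta^2g_j$. Initially $P_a=R_a$ for $a\le m$, and $c_m=0$.

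Let $F_i(t)=F(t-c_i)$, with $F$ from Lemma 3.2. Define the *windows*
$$I_j=[c_j+\tau g_j,\ c_{j-1}+\eta g_j],\qquad m<j\le i.$$
The *nodes* of a window are its endpoints and the queries in it, each counted twice. Let $\hat F_i$ be $F_i$ with its graph replaced by the chord on each gap between consecutive windows. By convexity, $\hat F_i$ is the maximum of $F_i$ and these lines.

We maintain the invariant that all answers are valid for $\max\{\hat F_i,0\}$, and that no query is closer than $\tau g_i$ to $c_i$.

*Step 1: answering in round $i$.* Put $u=(t-c_{i-1})/g_i$. For $|u|\le3\omega$, let $\nu(u)$ be the zero of $R_i+uP_{i-1}$ in $\mathcal D_i$, and let $f_0(u)=u\nu(u)$. Set $u_0=\eta$ and $z_0=0$. We commit to the value $g_if_0(\eta)$ at $u_0$, which fixes the new chord when $i>m+1$.

A query with $u>\eta$ is answered from this chord if it lies in the new gap, and from $\hat F_{i-1}$ otherwise. A query with $u<-\eta$ receives value and slope $0$.

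For the remaining queries $u_1,u_2,\dots$, we perturb by nodal polynomials, a device of Brent et al. (1973). Put $d_l=\eta^{4^{l+1}}$. On receiving $u_l$, choose $z_l=z_{l-1}\pm d_l$ so that $|z_l-u_l|\ge d_l$, and set
$$f_l(u)=f_{l-1}(u)-f_{l-1}(z_l)\prod_{k=0}^{l-1}\Big(\frac{u-u_k}{z_l-u_k}\Big)^2.$$
Answer from $g_i\max\{f_l(u),0\}$. Then $f_l(z_l)=0$, and earlier values and slopes are preserved. Since $|z_l-u_k|\ge d_k/2$ for $k\le l$, induction gives, on $|u|\le3\omega$,
$$|f_l-f_{l-1}|\le Kd_l\prod_{k<l}4d_k^{-2}\le K\eta^8.$$

So the final function $f$ and its zero $z$ satisfy $|f-f_0|\le\eta^2$ and $|z|\le\eta^2$. In particular, $f$ is increasing on $[-\eta,\eta]$. Every $u_l$ is at distance at least $\tau$ from $z$. Set $c_i=c_{i-1}+g_iz$.

*Step 2: fitting the new window.* On $I_j$ use the coordinate $\xi=(t-c_i)/g_j$. The nodes of $I_j$ then lie in $[\tau/2,2\eta]$. Define the targets
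$$h_i(\xi)=\frac{f(z+\xi)}{\xi},\qquad h_j(\xi)=\frac{F_{i-1}(c_i+g_j\xi)}{g_j\xi}\quad(m<j<i).$$
The function $h_i$ is holomorphic on $|\xi|\le2\omega$, and it is within $K\eta^2$ of $\nu$ by the maximum principle. Lemma 3.1 with $A=1$ gives $P_i$, with $\|P_i-R_i\|\le K\eta^2\le\eta/2$, such that $P_i(h_i)+\xi P_{i-1}(h_i)$ vanishes at the nodes of $I_i$. Append $P_i$ to the tuple, and let $\Phi$ refer to the extended tuple.

For $j<i$, Lemma 3.2 extends $h_j$ to the annulus $\tau/3\le|\xi|\le\omega$, where it is within $K'\rho$ of $\tilde\nu_j$. We claim that for all $j\le i$ and all integers $0\le e\le2m$,
$$\text{the divided differences of }\ \xi^e\,\Phi(g_j\xi,h_j(\xi))/W_j\ \text{ are at most }K'g_i^{0.99}.\tag{3.3}$$

For $j<i$, the expression vanished identically before we moved the center and appended $P_i$. The move shifts $\xi$ by at most $g_i/g_j$, and the new term contributes at most $K'g_i/g_j$. For $j=i$, the two main terms in (3.2) cancel at the nodes, and the others are at most $Kg_i/g_{i-1}$. Since $g_i/g_{i-1}=g_i^{0.99}$, formula (3.1) on the annulus proves (3.3).

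*Step 3: restoring all nodes exactly.* An old window may contain many more than $m$ nodes, so we assign it several powers of $\sigma$. Let $I_j$ have $q_j$ nodes, and put $A_j=\lceil q_j/m\rceil$. Each round adds at most $m$ nodes in total, and $I_j$ has none from before round $j$. Hence
$$1\le A_j\le i-j+1,\qquad\sum_jA_j\le2(i-m)\le i.$$
Define $e_i=i$ and $e_{j-1}=e_j-A_j$. Then
$$e_m\ge0,\qquad e_{i-1}=i-1,\qquad0\le j-e_j\le(i-j)^2/2.\tag{3.4}$$
Define weights by $w_i=W_i$ and $w_{j+1}/w_j=(g_j/g_{j+1})^{e_j+1/2}$. We add to $\Phi$ the corrections
$$\Gamma_j(\sigma,\mu)=w_j\sum_{a=0}^{A_j-1}(g_j/\sigma)^{e_j-a}Q_{j,a}(\mu),\qquad\deg Q_{j,a}\le3m-j.$$
For each $j$, we require that
$$\xi^{e_j}\Big(\Phi+\sum_l\Gamma_l\Big)(g_j\xi,h_j(\xi))\Big/w_j\tag{3.5}$$
have vanishing divided differences at the nodes of $I_j$. This is a real linear system for the $Q_{j,a}$.

Its $j$-th diagonal block is within $K'\rho$ of the map in Lemma 3.1, taken with $\tilde\nu_j$ for $j<i$ and with $h_i$ for $j=i$. The off-diagonal block $(j,l)$ has norm at most
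$$K'\,\frac{w_l}{w_j}\max_{e_{l-1}<b\le e_l}(g_l/g_j)^b\le K'\sqrt\rho.$$
Here we used $w_j/w_l\ge(g_l/g_j)^{e_l+1/2}$ for $l<j$, and $w_l/w_j\le(g_j/g_l)^{e_{l-1}+1/2}$ for $l>j$. So the whole matrix has a right inverse of norm at most $K$.

To bound the right-hand side, note that $W_{l+1}/W_l=(g_l/g_{l+1})^l$. For $j<i$, this gives
$$\frac{w_j}{W_j}=\prod_{l=j}^{i-1}\Big(\frac{g_{l+1}}{g_l}\Big)^{1/2-(l-e_l)}\in[g_i^{0.6},\,g_i^{0.4}].$$
Indeed, the factor $l=i-1$ is $g_i^{0.495}$. By (3.4), the other factors change the exponent by at most $\sum_{k\ge2}\frac{k^2}2100^{1-k}<0.03$. Together with (3.3), this shows that the system has a solution with $\|Q_{j,a}\|\le K'g_i^{0.39}\le\rho$.

The corrections amount to adding $(w_jg_j^b/\gamma_b)Q_{j,a}$ to $P_b$, where $b=e_j-a\in[1,j]$. Each $b$ occurs at most once. The factor is $1$ for $j=i$. For $j<i$, by (3.4), it is at most
$$(w_j/W_j)\,g_j^{-(j-b)}\le g_i^{0.4}\,g_j^{-(i-j+1)^2/2}\le g_i^{0.38}\le1.$$
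So each $P_b$ moves by at most $\rho$, and the tuple remains admissible.

*Step 4: conclusion.* By Lemma 3.2, the corrected $\Phi(g_j\xi,\cdot)$ has a single, simple zero in $\mathcal D_j$. Since $h_j(\xi)\in\mathcal D_j$ and (3.5) vanishes doubly at the nodes, $F_i$ has the prescribed value and slope at every node. In particular, all chords are preserved.

The queries answered by $0$ lie to the left of $c_i$. The distance condition holds for new queries by Step 1, and for old ones because $g_i\le\rho g_{i-1}$. This proves the invariant.

After the last round, append the $m-1$ chords to the pencil as diagonal entries. Their slopes lie in $[2,6m]$. Divide both axes by $\eta g_{m+1}$. The value $v$ was fixed before the first query, and we may take $\delta=\tau g_{2m}$. ∎

### 3.4 Proof of the lower bound

We run $S$ copies of the adversary in succession, each for $m\lfloor m/4\rfloor$ queries. Put $\kappa_s=(7m)^{-s}$, $\zeta_s=(\delta/10)^s/8$ and $E_0(t)=t-\frac12$.

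Suppose that $E_{s-1}$ is convex with slopes at least $\kappa_{s-1}$. Suppose also that all answers so far are valid for $\max\{E_{s-1},0\}$, and that no query is closer than $\zeta_{s-1}$ to its zero. Let $w=\zeta_{s-1}/10$, and define $a$ by $E_{s-1}(a)=\kappa_swv$. Answer queries $t>a$ from $E_{s-1}$. Answer queries $t\le a$ by Theorem 3.1, applied to
$$\tilde F(t)=\kappa_sw\,F\big(1+(t-a)/w\big).$$

The slopes of $\tilde F$ lie in $[2\kappa_s,\kappa_{s-1})$. So $E_s=\max\{E_{s-1},\tilde F\}$ equals $\tilde F$ to the left of $a$ and $E_{s-1}$ to the right. Since $v\le9m$, both $a$ and the new zero are within $2w$ of the old zero. Old answers therefore remain valid, and no query is closer than $\zeta_s$ to the new zero.

Let $c\in(\frac14,\frac34)$ be the final zero, and write $\kappa=\kappa_S$ and $\zeta=\zeta_S$. The function
$$E(t)=\max\{E_S(t),\ 0,\ \tfrac12-\kappa-4t\}-\kappa t$$
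satisfies $E(0)=E(1)=\frac12-\kappa$ and $E(t)\ge E(c)+\kappa|t-c|$. Define
$$\phi(t)=E(0)-\max\Big\{E(t),\ E(c)+\tfrac\kappa2\sqrt{\zeta^2+(t-c)^2}\Big\}.$$
The second entry of the maximum is the largest eigenvalue of a $2\times2$ pencil, and it is inactive for $|t-c|\ge\zeta$. Thus each answer for $\max\{E_S,0\}$ can be converted, when it is given, into a valid answer for $\phi$.

The function $\phi$ is the smallest eigenvalue of a pencil of order at most $4mS+5$. Its unique maximizer is $c$, where that eigenvalue is simple. Lemma 2.1 turns it into an FPCA instance if $4mS+5\le n/2$.

Treat the output of a method as one more query, and choose $C$ with $\log_2(10/\delta)\le2^{Cm}$. We obtain
$$N(n,r,\mathrm{tol})\ge Sm\lfloor m/4\rfloor\quad\text{if}\quad4mS+5\le n/2\ \text{ and }\ S2^{Cm}+3<L.$$

Let $m_0$ be the threshold in Theorem 3.1. If $L/n\ge2^{Cm_0}$, take
$$m=\big\lfloor\min\{n/16,\ C^{-1}\log_2(L/n)\}\big\rfloor,\qquad S=\lfloor n/(16m)\rfloor.$$
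This gives $\Omega(nm)$ queries. Otherwise $L=O(n)$. We then take $m=m_0$ and let $S$ be a small constant multiple of $L$, which gives $\Omega(L)$ queries. This proves the lower bound in Theorem 2.1. ∎

## 4 Algorithm

In this section, we show that the lower bound cannot be improved.

### 4.1 The shape of the eigenvalue function

Fix a maximizer $t_*$, and put $\psi(\sigma)=\phi(t_*)-\phi(t_*+\sigma)$. A *model* is a parabola $M(\sigma)=b\sigma^2$ or a corner $M(\sigma)=\max\{a_+\sigma,-a_-\sigma\}$, with nonnegative coefficients. Write $\bar M(s)=\max M(\pm s)$. The constants in the next lemma do not depend on $n$, $r$ or the data.

**Lemma 4.1.** *There is a set $\Sigma\subset(0,\infty)$ of at most $2n$ scales with the following property. Put $e(s)=\sum_{x\in\Sigma}\min\{s/x,x/s\}$. Each component of $(0,\infty)\setminus\Sigma$ has a model $M$ such that*
$$|\psi(\sigma)-M(\sigma)|\le C\,e(|\sigma|)\,\bar M(|\sigma|)$$
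*whenever $|\sigma|$ lies in that component and $e(|\sigma|)\le c$. Here $c,C>0$ are absolute constants.*

*Proof.* Let $P=U_*U_*^T$ and $Y=H_A-H_B$. Let $G=H(t_*)-\theta I$, where $\theta$ is the midpoint of $\lambda_r(H(t_*))$ and $\lambda_{r+1}(H(t_*))$. Choose a basis in which $P$ and $G=\operatorname{diag}(g_i)$ are diagonal. Since $\operatorname{Tr}(YP)=0$,
$$\psi(\sigma)=\max_X\ -\operatorname{Tr}\big((G+\sigma Y)(X-P)\big),\tag{4.1}$$
where $X$ ranges over orthogonal projectors of rank $r$. Adding a multiple of $I$ to $Y$ does not change (4.1).

*Step 1: separating the scales.* The function $h(s)=\max\psi(\pm s)$ is convex with $h(0)=0$. We may assume $h\not\equiv0$. Put $s_i=\max\{s\ge0:h(s)\le|g_i|\}$, and include the positive $s_i$ in $\Sigma$.

Let $s^-<s^+$ be consecutive elements of $\{0,s_1,\dots,s_n,\infty\}$, and let $s^-<|\sigma|<s^+$. Call an index *inner* if $s_i\le s^-$ and *outer* otherwise. Let $G_o$ be $G$ with its inner entries set to zero, and define $\psi_o$ by (4.1) with $G_o$. By convexity of $h$,
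$$\sup|\psi-\psi_o|\le\sum_{\rm inner}|g_i|\le e(|\sigma|)\,h(|\sigma|).\tag{4.2}$$

If $s^+=\infty$, then $\psi_o$ is a corner and (4.2) suffices. If $h(s^+)=0$, take $M=0$. Otherwise rescale so that $s^+=h(s^+)=1$. Outer entries now have $|g_i|\ge1$. By (4.2) we may assume $\sum_{\rm inner}|g_i|\le1$, so that $\psi_o(\pm1)\le2$.

*Step 2: bounding $Y$.* Write $B[u]=u^TBu$. Take unit vectors $u\in\operatorname{ran}P$ and $v\in\ker P$. In (4.1) at $\sigma=\pm1$, test the projectors $P-uu^T+xx^T$ with unit $x\in\operatorname{span}\{u,v\}$. This shows that
$$\begin{bmatrix}1&\pm u^TYv\\ \pm u^TYv&T\pm(Y[v]-Y[u])\end{bmatrix}\succeq0,\qquad T=1+|G|[u]+|G|[v].$$
Hence $|Y[v]-Y[u]|\le T$ and $(u^TYv)^2\le T\le(1+|G|[u])(1+|G|[v])$.

By the choice of $\theta$, the smallest eigenvalue of $|G|$ is attained at some $u_0\in\operatorname{ran}P$ and some $v_0\in\ker P$. Shift $Y$ so that $Y[u_0]=0$. Comparing with $u_0$, and then with $v_0$, gives $|Y[v]|\le1+2|G|[v]$ and $|Y[u]|\le2+4|G|[u]$. Therefore
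$$\pm Y\preceq5(I+|G|)\preceq5(2I+|G_o|).\tag{4.3}$$

*Step 3: an expansion.* Let $\mathcal F$ be the set of rank-$r$ projectors that agree with $P$ on the outer basis vectors. For $X_0\in\mathcal F$ and a projector $X$, put $J=I-2X_0$ and $\Delta=X-X_0$.

Direct multiplication shows that $\Delta^2$ commutes with $X_0$. It also gives $\Delta=Z+J\Delta^2$ and $Z^2=\Delta^2-\Delta^4$, where $Z$ is the off-diagonal part of $\Delta$ with respect to $X_0$. Put
$$\alpha=-\operatorname{Tr}(Y(X_0-P)),\qquad q=\operatorname{Tr}(G_o(X-P))=\operatorname{Tr}(|G_o|\Delta^2).$$
The objective in $\psi_o(\sigma)$ at $X$ is
$$\sigma\alpha-\sigma\operatorname{Tr}(YZ)-q-\sigma\operatorname{Tr}(YJ\Delta^2).\tag{4.4}$$
The matrix $J\Delta^2$ is a difference of two positive semidefinite matrices with sum $\Delta^2$. So if $\operatorname{Tr}\Delta^2\le4q$, then (4.3) bounds the last term of (4.4) by $45|\sigma|q$.

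Let $\mathcal Z$ be the space of symmetric matrices that are off-diagonal with respect to $X_0$ and vanish on the inner-by-inner block. For $Z\in\mathcal Z$ we have $\operatorname{Tr}Z^2\le2\operatorname{Tr}(|G_o|Z^2)$. Hence
$$\beta=\max_{Z\in\mathcal Z}\big(-\operatorname{Tr}(YZ)-\operatorname{Tr}(|G_o|Z^2)\big)$$
is attained at some $Z_*$, with $\operatorname{Tr}(|G_o|Z_*^2)=\beta$ and $\operatorname{Tr}(YZ_*)=-2\beta$. Both $\alpha$ and $\beta$ depend on $X_0$. With $a=\sup|\alpha|$ and $b=\sup\beta$, we claim that
$$\psi_o(\sigma)=\sup_{X_0\in\mathcal F}(\sigma\alpha+\sigma^2\beta)+O(b|\sigma|^3)\qquad\text{for }|\sigma|\le c.\tag{4.5}$$

*Step 4: the upper estimate.* Let $X$ be optimal for $\psi_o(\sigma)$. Its objective is nonnegative at $\sigma$ and at most $2$ at $\operatorname{sign}\sigma$. This forces $q\le4|\sigma|$.

The inner block $B$ of $X$ satisfies
$$\operatorname{Tr}(B-B^2)\le\sum_{\rm outer}(X_{ii}-X_{ii}^2)\le\sum_{\rm outer}|X_{ii}-P_{ii}|\le q.$$
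Round the eigenvalues of $B$ to $0$ or $1$, which moves them by at most $2q$ in total. Let $X_0$ be the direct sum of the rounded block and the outer block of $P$. Its trace is within $3q<1$ of $r$, so $X_0\in\mathcal F$. Moreover $Z\in\mathcal Z$ and $\operatorname{Tr}\Delta^2=\operatorname{Tr}(J\Delta)\le3q$. Since $Z^2\preceq\Delta^2$, (4.4) gives
$$\psi_o(\sigma)\le\sigma\alpha+\sigma^2\beta/(1-45|\sigma|).$$

*Step 5: the lower estimate.* Fix $X_0\in\mathcal F$, and take $Z=xZ_*$ with $x^2\beta\le1/8$. Then $\|Z\|^2\le2x^2\beta\le1/4$. The matrix
$$X=X_0+Z+\tfrac12J\big(I-(I-4Z^2)^{1/2}\big)$$
is a projector of rank $r$, with $Z^2\preceq\Delta^2\preceq(1+4\|Z\|^2)Z^2$. In particular, $\operatorname{Tr}\Delta^2\le4q$. By (4.4), for every real $\sigma$,
$$\psi_o(\sigma)\ge\sigma\alpha+2\sigma x\beta-(1+45|\sigma|)(1+8x^2\beta)x^2\beta.$$
If $\beta>0$, adding the two cases $(\sigma,x)=\pm(1,(8\beta)^{-1/2})$ shows that $\beta=O(1)$. For $|\sigma|\le c$ we may therefore take $x=\sigma$. This proves (4.5).

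*Step 6: choosing the model.* If $a,b>0$, add the scale $a/b$ to $\Sigma$, in the original units. Over all intervals $(s^-,s^+)$ this adds at most $n$ scales.

Below this scale, or if $b=0$, take $M(\sigma)=\sup\sigma\alpha$. This is a corner, because $\alpha=0$ at $X_0=P$. It has $\bar M(s)=as$, and its error in (4.5) is $O(b\sigma^2)$. Above this scale, or if $a=0$, take $M(\sigma)=b\sigma^2$, with error $O(a|\sigma|+b|\sigma|^3)$.

In both cases $|\psi_o-M|=O(e\bar M)$. Then (4.2) gives $h=O(\bar M)$, and the lemma follows. ∎

### 4.2 Algorithm

A *bracket* is an interval $[a,b]$ with $d(a)>0>d(b)$. It contains every maximizer. The algorithm below reuses recorded answers, and it stops as soon as it meets a zero slope or a bracket of length at most $\mathrm{tol}$. The combination of piecewise linear and quadratic models follows Lemaréchal and Mifflin (1982).

> **Algorithm 1 (JumpSearch).**
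>
> 1. Query $1/2$, and assume by symmetry that $d(1/2)<0$. If $d(2^{-\lceil L\rceil})<0$, return that point. Otherwise find a bracket $[2^{-j-1},2^{-j}]$ by binary search over $j$. Bisect it twice, and set $\ell=1$.
> 2. Let the bracket have midpoint $z$ and length $w$. If $\ell=1$, bisect it, declare success, and go to step 5.
> 3. Query $z\pm2w$ and $z\pm3w$. Form two candidates, where they are defined: the intersection of the left and right secants, and the vertex of the parabola through three of the four points.
> 4. For each candidate, take the subinterval of the bracket of length $2^{-\ell}w$ whose midpoint is nearest to it, and query its endpoints. If one of these subintervals is a bracket, adopt it and declare success.
> 5. Double $\ell$ after a success and halve it otherwise. Return to step 2.

Step 1 ensures that all later queries lie in $[0,1]$.

**Theorem 4.1.** *Algorithm 1 uses $O(n\log(1+L/n))$ queries.*

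*Proof.* We first show that a pass succeeds if $e(w)\le c_12^{-\ell}$, for an absolute constant $c_1>0$. In this case $[w,4w]$ misses $\Sigma$, and $e\le4e(w)$ there. The four points of step 3 are at distances between $3w/2$ and $7w/2$ from $t_*$, so one model $M$ applies to all of them. It is nonzero, since otherwise $\phi$ would be constant around the bracket.

Rescale so that $w=\bar M(w)=1$. Then $M$ is either $\sigma^2$ or a corner whose slopes differ by between $1$ and $2$. Up to a common constant, the four values of $-\phi$ match $M$ within $O(e(w))$. So the corresponding candidate is within $O(e(w))$ of $t_*$. This is less than $2^{-\ell}/4$ for small $c_1$, and step 4 succeeds.

Now put $x=\log_2(1/w)$. Then $e=\sum_k2^{-|x-x_k|}$, with at most $2n$ terms. For $y\ge1$, the set $\{x:e\ge2^{-y}\}$ has measure $O(ny)$. Indeed, the $y$-neighborhoods of the $x_k$ have measure $O(ny)$, and the integral of $e$ outside them is $O(n2^{-y})$.

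Consider the failures at one level $\ell$, where necessarily $2\le\ell\le2L$. Between two of them there is a success at level $\ell/2$. So their intervals $[x,x+\ell/2)$ are disjoint, and there are $O(L/\ell)$ of them. On these intervals $e\ge c_12^{-2\ell}$, so there are also only $O(n)$ of them. The total number of failures is thus
$$O\Big(\sum_{j\ge1}\min\{n,\,L2^{-j}\}\Big)=O\big(n\log(1+L/n)\big).$$
Successes outnumber failures by $O(\log L)$, and step 1 costs $O(\log L)$ queries. Since $\log(1+L)\le n\log(1+L/n)$, the theorem follows. ∎

Algorithm 1 does not need to know $n$ or $r$. If an eigenvalue problem is charged $O(n^3)$ operations, as in Shen et al. (2025), it replaces their search cost $O(n^3L^2)$ by $O(n^4\log(1+L/n))$. This is always $O(n^3L)$.

### 4.3 A bound independent of the tolerance

The last bound rests on counting parameters, in the spirit of Sontag (2002). It uses exact real answers in an essential way and is not a numerical method.

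**Theorem 4.2.** *For every $\mathrm{tol}>0$, we have $N(n,r,\mathrm{tol})\le8n^2+4$.*

*Proof.* The eigenvalues of $H(t)$ can be labeled as real analytic functions on $\mathbb R$ (Rellich, 1969). Call a sum of $r$ of them a *branch*, so that $\phi$ is the minimum of the branches. Let $k_0$ be the field generated by the entries of $H_A$ and $H_B$.

A *crossing* is a point where two nonidentical eigenvalue functions meet. It is a root of the discriminant of the squarefree part of $\det(\lambda I-H(t))$. So there are at most $n(n-1)$ crossings, all algebraic over $k_0$. Between consecutive crossings, $\phi$ equals one branch.

*Step 1: identifying branches.* Some queries $t_1,t_2,\dots$ will be called *probes*. Let $K_j$ be the field generated by the first $j$ probes and their values. We choose $t_j$ transcendental over $K_{j-1}$, which is possible in any interval. Call the probe *good* if $t_j$ is transcendental over $K_{j-1}k_0$ and $\phi(t_j)$ is algebraic over $K_{j-1}(t_j)$.

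The transcendence degree of $K_jk_0$ over $K_j$ starts at no more than $n(n+1)$. At probe $j$ it changes by
$$\operatorname{trdeg}(K_jk_0/K_{j-1}k_0)-\operatorname{trdeg}(K_j/K_{j-1}).$$
The first term is at most $1$ and the second is at least $1$. They are equal only for a good probe. So at most $n(n+1)$ probes are not good.

At a good probe, let $\Pi\in K_{j-1}[t,v]$ be the irreducible relation satisfied by $(t_j,\phi(t_j))$, and let $f$ be the branch equal to $\phi$ near $t_j$. The analytic function $\Pi(t,f(t))$ is algebraic over $(K_{j-1}k_0)(t)$. Unless it vanishes identically, its zeros are algebraic over $K_{j-1}k_0$. It vanishes at $t_j$, so it vanishes identically.

Since $\partial_v\Pi(t_j,\phi(t_j))\ne0$, the answers determine $f$, by the implicit function theorem and analytic continuation. The method applies this rule at every probe, and it guesses the zero function when the rule does not apply. Its guess is correct at every good probe.

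*Step 2: the search.* Maintain an interval $[a,b]$ containing a maximizer, starting from $[0,1]$. In each round, probe interior points $a'<b'$ within $\mathrm{tol}$ of $a$ and $b$ respectively. If $d(a')\le0$ or $d(b')\ge0$, return that point.

Otherwise let $z$ maximize the minimum of the two guessed branches on $[a',b']$. Query $z_-=\max\{a',z-\mathrm{tol}\}$ and $z_+=\min\{b',z+\mathrm{tol}\}$. If $d(z_-)\ge0\ge d(z_+)$, return $z$. If not, assume by symmetry that $d(z_+)>0$. Then $z_+=z+\mathrm{tol}$, and we continue with $[z_+,b']$.

Suppose that both probes were good. If $(a',z_+)$ contained no crossing, the minimum of the two branches would equal $\phi$ on $[a',z_+]$. It would then be strictly increasing there, contrary to the choice of $z$. So each round except the last contains a probe that is not good, or discards a crossing. There are at most $2n^2+1$ rounds, each with at most four queries. ∎

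Theorems 4.1 and 4.2, together with Section 3.4, prove Theorem 2.1.

## 5 Concluding remarks

We determined, up to constant factors, how many reweighted PCAs a search for the fair weight needs. When $n\ge L$, which covers double precision on high-dimensional data, no use of values and slopes improves on bisection by more than a constant factor in the worst case. At higher accuracy, the matrix structure reduces the dependence on the tolerance to $\log\log(1/\mathrm{tol})$. However, this term is necessarily multiplied by $n$ until the total reaches $n^2$.

The lower bound concerns deterministic methods that see only the two losses. Additional information can help: the full spectra at $n+1$ points determine $\det(\lambda I-H(t))$, and hence $\phi$. It remains open whether randomization lowers the count, and what the count is for subspace methods that also reuse the computed eigenvectors.
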